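\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks]{hyperref}

\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\F{\mathcal F}
\newcommand\rmd{\mathrm d}
\newcommand\rmi{\mathrm i}
\newcommand\id{\mathrm I}
\newcommand\dist{\operatorname{dist}}
\newcommand\ind[1]{\mathbf 1\{#1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp rates and general schedules in the stable limit theorem
for Stochastic Gradient Descent with mini-batching}
\author{Claude}
\date{Autonomous unpublished manuscript}
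\maketitle

\begin{abstract}
We study the last iterate of stochastic gradient descent with learning rates $\gamma_i$ and
batch sizes $b_i$, when the gradient noise is regularly varying with index
$\alpha\in(1,2)$. G\l owacki, Kulik and Soulier proved a stable limit theorem, without a
rate, for monotone regularly varying schedules. We improve it in three ways. First, we
remove the regularity of the schedule. The divergence of one explicit series decides whether
the error is asymptotically stable or converges almost surely after rescaling. Second, under
second order conditions, we prove a Berry--Esseen bound. The error of the stable
approximation over convex sets is $O((\gamma_N/b_N)^{\kappa})$ with
$\kappa=\min\{(\alpha-1)/2,\,2/\alpha-1\}$, and in Wasserstein distance the exponent is
$\min\{(\alpha-1)^2/\alpha,\,2/\alpha-1\}$. Third, we show that both exponents are optimal
for every $\alpha$.
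\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) goes back to \cite{RM}. It looks for a root $\theta^*$ of
a mean gradient by taking steps of size $\gamma_i$ along noisy gradients, each usually
averaged over a batch of $b_i$ observations. The schedule $(\gamma_i,b_i)$ is chosen by the
user. Common choices include geometrically growing batches and learning rates that depend
on the horizon $N$, such as cosine decay \cite{UI}.

A distributional approximation of the error $\theta_N-\theta^*$ raises two questions: a)
for which schedules it is valid; b) how accurate it is.

For noise with finite variance, both have been studied. Asymptotic normality is classical
\cite{Pel} and extends to geometric batch growth \cite{LS}. For $\gamma_i=c/i$ with small
$c$, it gives way to almost sure convergence of the rescaled error \cite{MR}. Recent
Wasserstein bounds for the Gaussian approximation are in \cite{HWZM,KS}.

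For infinite variance, the first limit theorem is the one-dimensional result of \cite{Kra}.
Moment bounds and stable limits for averages were proved in \cite{Wang}; see \cite{BGY} for
inference. A multivariate stable limit for the last iterate was obtained in \cite{BMY}, for
$\gamma_i=ci^{-\rho}$ and no batching. Our starting point is \cite[Theorem~4.5]{GKS}, which
adds batching. It requires monotone, regularly varying sequences $\gamma_i$ and $b_i$, with
$\gamma_i$ of index larger than $-1$, and two further technical conditions on the schedule.
None of these limit theorems comes with a rate.

The closest quantitative work is \cite{LLWW}. For a constant learning rate it gives tail
asymptotics, and an $L^1$ bound on the distance between SGD and its linearization. Rates of
stable approximation are known for sums of independent vectors \cite{BJP,CX,CNXY} and for
Euler schemes of stable-driven equations \cite{CDSX,CJXX}, where the exponent $2/\alpha-1$
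is familiar. We know of no Berry--Esseen bound for the stable limit of SGD, even without
batching.

This paper addresses both questions. For a), Theorem~\ref{th:stable} gives a stable
approximation for schedules that need not be monotone, regularly varying or independent of
$N$. Theorem~\ref{th:series} locates the exact boundary of the stable regime. For b),
Theorem~\ref{th:rate} bounds the error in the convex and Wasserstein distances, and
Theorem~\ref{th:lower} shows that the bounds are attained. Each bound has one term due to
the nonlinearity of the mean gradient and one due to the noise not being exactly stable.

As in \cite{GKS}, we split each batch into single observations and compare the error with a
weighted sum of independent vectors. The comparison itself is different. For a), we confine
the path to a deterministic envelope that shrinks at the slowest rate of the linearized
dynamics. For b), we apply Lindeberg's replacement method directly to the nonlinear
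recursion. That method was used for stable laws in \cite{CX}. We close the estimate with a
self-bounding inequality, in the spirit of \cite{Bol}.

Section~\ref{sec:prel} describes the model and Section~\ref{sec:moment} gives a moment
bound. Sections~\ref{sec:conv} and~\ref{sec:rate} treat questions a) and b). General
inequalities are collected in the appendix.

\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let
$\xi,\xi_1,\xi_2,\dots$ be i.i.d., and let $\F_j=\sigma(\xi_1,\dots,\xi_j)$. Set
$H(\theta)=\E[\nabla\psi(\theta;\xi)]$ for $\theta\in\R^d$, and let $H(\theta^*)=0$. The
batches $\Omega_1,\dots,\Omega_N$ are consecutive blocks of integers of sizes
$b_1,\dots,b_N$, and $n=b_1+\dots+b_N$. From a fixed point $\theta_0$, the algorithm runs
\[
\theta_i=\theta_{i-1}-\eta_i\sum_{j\in\Omega_i}\nabla\psi(\theta_{i-1};\xi_j),
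\qquad \eta_i=\frac{\gamma_i}{b_i}.
\]
We use the convention $\eta_0=1$ and the following notation:
\begin{itemize}
\item $x_i=\theta_i-\theta^*$, $t_i=\gamma_1+\dots+\gamma_i$ and $\tau_i=t_N-t_i$;
\item $A=\nabla H(\theta^*)$ and $R(x)=H(\theta^*+x)-Ax$;
\item $\zeta=\nabla\psi(\theta^*;\xi)$ and $\zeta_j=\nabla\psi(\theta^*;\xi_j)$, which are
centered;
\item $F$ is the distribution function of $|\zeta|$, and $\overline F=1-F$.
\end{itemize}
The next three assumptions hold throughout.

\begin{assumption}\label{as:H}
The map $H$ is $C^1$ on $\R^d$, and $\nabla H(\theta)$ is symmetric with eigenvalues in
$[a,L]$, where $0<a<L$. For some $q\in(1,2]$, $|R(x)|\le C|x|^q$.
\end{assumption}

\begin{assumption}\label{as:noise}
The vector $\zeta$ is regularly varying with index $\alpha\in(1,2)$: as $t\to\infty$,
$\pr(\zeta/t\in\cdot)/\overline F(t)$ converges vaguely to a measure $\nu$ with
$\nu(t\,\cdot)=t^{-\alpha}\nu$ and $\nu(|z|>1)=1$. For some $p\in(1,\alpha)$,
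$\E|\nabla\psi(\theta;\xi)-\zeta|^p\le C|\theta-\theta^*|^p$.
\end{assumption}

\begin{assumption}\label{as:sched}
The schedule $(\gamma_i,b_i)_{i\le N}$ may depend on $N$. It satisfies
$0<\gamma_i\le\bar\gamma<1/L$, $t_N\to\infty$ and
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\ \max\{\eta_i: i\le N,\ t_i\ge T\}=0 .
\]
\end{assumption}

A schedule is called \emph{fixed} if it does not depend on $N$. The last two conditions
then read $\sum\gamma_i=\infty$ and $\gamma_i/b_i\to0$. Assumptions~\ref{as:H}
and~\ref{as:noise} correspond to those of \cite{GKS}, with one value of $p$ and of $q$ in
place of all values in $(1,\alpha)$. In \cite{GKS} they are stated on a compact set. The
iterates can leave any compact set, so we impose them on $\R^d$, as in \cite{BMY}.

All estimates are for large $N$. The constants $c,C>0$ may change from line to line and do
not depend on $N$, $i$ or $j$.

Let $\lambda$ be the smallest eigenvalue of $A$, and set
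\[
P_{i,l}=\prod_{k=l+1}^i(\id-\gamma_kA),\qquad \Pi_i=\prod_{k=1}^i(1-\gamma_k\lambda).
\]
The eigenvalues of $P_{i,l}$ are at least $e^{-C(t_i-t_l)}$, and
$\|P_{i,l}\|=\Pi_i/\Pi_l\le e^{-a(t_i-t_l)}$. We also have
\begin{equation}\label{eq:basic}
|x-\gamma_iH(\theta^*+x)|\le(1-a\gamma_i)|x|,\qquad |R(x)|\le L|x|,\qquad
\sum_{l=1}^i\gamma_le^{-c(t_i-t_l)}\le \frac{e^{c\bar\gamma}}{c}.
\end{equation}
For $j\in\Omega_i$ let $m_j=\nabla\psi(\theta_{i-1};\xi_j)-\zeta_j-H(\theta_{i-1})$. Then
\begin{gather}
\E[m_j\mid\F_{j-1}]=0,\qquad \E[|m_j|^p\mid\F_{j-1}]\le C|x_{i-1}|^p,\label{eq:m}\\
x_i=(\id-\gamma_iA)x_{i-1}-\eta_i\sum_{j\in\Omega_i}\{\zeta_j+m_j+R(x_{i-1})\}.
\label{eq:rec}
\end{gather}
The linearized algorithm is $y_i=-\sum_{l\le i}\eta_lP_{i,l}\sum_{j\in\Omega_l}\zeta_j$.

\begin{example}\label{ex:ols}
In least squares regression,
$\nabla\psi(\theta;\xi)=\mathsf X\mathsf X^\top(\theta-\theta^*)-\mathsf X\mathsf e$.
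Suppose that $\E[\mathsf X\mathsf X^\top]$ is invertible and
$\E|\mathsf X|^{2\alpha}<\infty$. Let $\mathsf e$ be independent of $\mathsf X$, with a
Student or a centered Pareto law of index $\alpha$. Then Assumptions~\ref{as:H}
and~\ref{as:noise} hold with $q=2$ and every $p<\alpha$.
\end{example}

\subsection{Regular variation and stable laws}

Let $\phi(t)=\min(t,t^2)$, so that $\phi(t)\le t^\kappa$ for $\kappa\in[1,2]$. Define
\[
G(v)=\frac{(\alpha-1)(2-\alpha)}{\alpha}\,\E[\phi(v|\zeta|)],\qquad v>0 .
\]
This function is continuous and increases strictly from $0$ to $\infty$. It satisfies
$G(v)\le Cv^p$, and $G(zv)/G(v)$ lies between $z$ and $z^2$. By Karamata's theorem
\cite{BGT}, $G(v)\sim\overline F(1/v)$ as $v\to0$.

Let $\Lambda(\cdot)$ be the strictly stable L\'evy process with exponent
\[
\log\E e^{\rmi u^\top\Lambda(1)}=\Psi(u)
=\int\big(e^{\rmi u^\top z}-1-\rmi u^\top z\big)\nu(\rmd z).
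\]
Let $\Lambda,\Lambda_1,\Lambda_2,\dots$ be independent copies of $\Lambda(1)$, independent
of the data. The stable limit theorem for i.i.d.\ sums \cite{Res} can be written as
\begin{equation}\label{eq:cf}
\log\E e^{\rmi v u^\top\zeta}=G(v)\{\Psi(u)+o(1)\},\qquad v\to0,
\end{equation}
uniformly for $u$ in compact sets.

For a tight sequence $Z_N$, we write $U_N\approx Z_N$ if the difference of the
characteristic functions tends to zero pointwise. By passing to subsequences, this is
equivalent to $\E f(U_N)-\E f(Z_N)\to0$ for all bounded continuous $f$.

\section{Moment bound for the algorithm}\label{sec:moment}

The following bound comes from the recursion used in \cite{Kra,Wang,GKS}. We need it for
general schedules.

\begin{proposition}\label{pr:moment}
For $0\le i\le N$,
\begin{equation}\label{eq:moment}
\E|x_i|^p+\E|y_i|^p\le Ce^{-at_i}+C\sum_{l=1}^i\gamma_l\eta_l^{p-1}e^{-a(t_i-t_l)} .
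\end{equation}
The right-hand side tends to zero along any sequence $i=i(N)$ with $t_i\to\infty$.
\end{proposition}

\begin{proof}
Add the observations of batch $i$ one at a time and apply Lemma~\ref{lem:smooth}. By
\eqref{eq:basic} and \eqref{eq:m},
\[
\E|x_i|^p\le(1-a\gamma_i)^p\,\E|x_{i-1}|^p+C\gamma_i\eta_i^{p-1}(1+\E|x_{i-1}|^p).
\]
The total coefficient of $\E|x_{i-1}|^p$ is at most
$\exp(-pa\gamma_i+C'\gamma_i\eta_i^{p-1})$. Choose $T$ such that $C'\eta_i^{p-1}\le(p-1)a$
when $t_i\ge T$. The steps with $t_i<T$ have total length at most $T$, so they contribute a
bounded factor. Iterating gives the bound for $x_i$. The sequence $y_i$ is a special case
of $x_i$.

In the sum in \eqref{eq:moment}, the terms with $t_l<T$ add up to at most
$CTe^{-a(t_i-T)}$. The others add up to at most $C\max_{t_l\ge T}\eta_l^{p-1}$. Let
$N\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Convergence of the algorithm}\label{sec:conv}

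For a general schedule, the size of the error depends on the whole past. Define $s_N>0$ as
the unique solution of
\begin{equation}\label{eq:sN}
\sum_{i=1}^Nb_iG(c_{N,i})=1,\qquad\text{where}\quad
c_{N,i}=\frac{\eta_i\Pi_N}{\Pi_i\,s_N},\quad 0\le i\le N .
\end{equation}
Thus $c_{N,i}$ is the normalized weight of one observation in batch $i$, and $c_{N,0}$ is
the weight of the starting point. Set
\[
Z_N=-\sum_{i=1}^N\{b_iG(c_{N,i})\}^{1/\alpha}\frac{P_{N,i}}{\|P_{N,i}\|}\Lambda_i .
\]
These vectors are strictly stable. They are tight, since their exponents are bounded by
$C|u|^\alpha$. If $Q$ is the orthogonal projection onto $\ker(A-\lambda\id)$, then $QZ_N$
has the law of $-Q\Lambda$ for every $N$ and every schedule.

\begin{theorem}\label{th:stable}
Suppose that
\begin{equation}\label{eq:null}
\max_{0\le i\le N}c_{N,i}\to0 .
\end{equation}
Then $(\theta_N-\theta^*)/s_N\approx Z_N$. If $\eta_1\ge\dots\ge\eta_N$, then
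\eqref{eq:null} is equivalent to $\Pi_N=o(s_N)$.
\end{theorem}

\begin{theorem}\label{th:series}
Consider a fixed schedule such that $b_i\to\infty$ or $(\eta_i)_{i\ge1}$ is non-increasing.
Let
\[
\mathcal S=\sum_{i=1}^\infty b_i\,\overline F\Big(\frac{b_i\Pi_i}{\gamma_i}\Big).
\]
\begin{enumerate}
\item[(i)] If $\mathcal S=\infty$, then $(\theta_N-\theta^*)/s_N\approx Z_N$. This remains
true conditionally on any event of positive probability in $\bigcup_j\F_j$.
\item[(ii)] If $\mathcal S<\infty$, then $s_N/\Pi_N$ has a finite positive limit, and
$(\theta_N-\theta^*)/\Pi_N$ converges almost surely to a vector $W=QW$. Unless $Q\Lambda=0$
almost surely, the conclusion of (i) is false.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:slow}
Consider a fixed schedule with $\gamma_N\to\gamma\ge0$ and
\begin{equation}\label{eq:slow}
\max_{i:\,\tau_i\le T}|\eta_i/\eta_N-1|\to0\qquad\text{for every }T.
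\end{equation}
Let $w_N=1/\{\eta_NF^{\leftarrow}(1-\eta_N)\}$. Then
$w_N(\theta_N-\theta^*)\Rightarrow Z_\infty$, where
\[
Z_\infty=-\int_0^\infty e^{-tA}\rmd\Lambda(t)\quad\text{if }\gamma=0,\qquad
Z_\infty=-\gamma^{1/\alpha}\sum_{k\ge0}(\id-\gamma A)^k\Lambda_{k+1}
\quad\text{if }\gamma>0 .
\]
\end{corollary}

\paragraph{Comments:}
\begin{enumerate}
\item The schedules of \cite[Theorem 4.5]{GKS} satisfy \eqref{eq:slow}, because
$\tau_i\le T$ forces $N-i\le T/\gamma_N=o(N)$. (Finitely many initial steps with
$\gamma_i>\bar\gamma$ can be removed by conditioning.) The hypothesis
$w_{i+1}-w_i=O(w_i/i)$ of that theorem is not needed. For Pareto noise, it excludes
$b_i=\lceil i^r\rceil$ with $0<r<1$.

\item Our limit differs from the one stated in \cite{GKS} in two respects. The first is the
minus sign, which matters when $\nu$ is not symmetric. The second is that the integral must
be replaced by a series when $\gamma>0$. For $d=1$, the $\alpha$th power of the scale is
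then $\gamma/\{1-(1-\gamma\lambda)^\alpha\}$, which exceeds $1/(\alpha\lambda)$.

\item By \eqref{eq:sN}, $s_N\ge c\eta_N$. So for non-increasing $\eta_i$ it suffices that
$\Pi_N=o(\eta_N)$. This covers linear and cosine decay of the learning rate from a peak
value $N^{-\rho}$, $0<\rho<1$, with a constant batch size.

\item Let $\overline F(t)\sim t^{-\alpha}$. For $\gamma_i=\gamma$ and
$b_i=\lceil\mu^i\rceil$ with $\mu>1$, we have $\mathcal S=\infty$ exactly when
$\mu^{\alpha-1}(1-\gamma\lambda)^\alpha\le1$. At equality,
$s_N\sim\gamma N^{1/\alpha}(1-\gamma\lambda)^N$. For $\gamma_i=c/(i+i_0)$ and
$b_i=\lceil i^r\rceil$, we have $\mathcal S=\infty$ exactly when
$c\lambda\ge(1+r)(1-1/\alpha)$. The case $r=0$ with strict inequality is
\cite[Corollary 4.3]{BMY}.

\item The limit $W$ need not be stable. Take $d=1$ and
$\nabla\psi(\theta;\xi)=\lambda\theta+\xi$, where $\xi$ is the sum of independent stable
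and Gaussian variables. Then $W-\theta_0$ is again such a sum, with both parts
non-degenerate.
\end{enumerate}

\paragraph{Complexity comparison.}
Let $\overline F(t)\sim t^{-\alpha}$ and assume \eqref{eq:null}. Since
$\sum_i\lambda\gamma_i\Pi_N/\Pi_i=1-\Pi_N$, H\"older's inequality gives
\[
s_N^\alpha\sim\sum_{i=1}^Nb_i^{1-\alpha}\Big(\frac{\gamma_i\Pi_N}{\Pi_i}\Big)^\alpha
\ge n^{1-\alpha}\Big(\frac{1-\Pi_N}{\lambda}\Big)^\alpha .
\]
Reaching $s_N=\varepsilon$ therefore takes at least of order
$\varepsilon^{-\alpha/(\alpha-1)}$ observations. Geometric batches with
$\mu^{\alpha-1}(1-\gamma\lambda)^\alpha<1$ attain this order in $O(\log(1/\varepsilon))$
iterations, and $\mu=1/(1-\gamma\lambda)$ attains the constant as well. For the schedules
$\gamma_i=i^{-\rho}$, $b_i=i^r$ of \cite{GKS}, the exponent is larger by the factor
$(r+1)/(r+\rho)$.

\medskip
Both theorems rest on the following comparison with the linearized algorithm.

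\begin{lemma}\label{lem:cone}
For each $\epsilon\in(0,1/3)$ there is $\delta>0$ with the following property. Let $k\le N$
and $S>0$, and put $\rho_i=S\Pi_i$. If $\rho_k\le\delta$ and
$\sum_{i=k+1}^Nb_iG(\eta_i/\rho_i)\le1$, then
\[
\pr\Big(\max_{k\le i\le N}\frac{|x_i-y_i|}{\rho_i}>3\epsilon\Big)
\le\epsilon+\pr(|x_k|+|y_k|>\epsilon\rho_k).
\]
\end{lemma}

\begin{proof}
Condition on the first $k$ batches and assume $|x_k|+|y_k|\le\epsilon\rho_k$. For $i>k$ we
have $G(\eta_i/\rho_i)\le1$, so $\eta_i\le C\rho_i$. Also $\rho_{i-1}\le C\rho_i$. For
$\kappa\in(0,1]$, concavity gives
$\rho_{i-1}^\kappa-\rho_i^\kappa\ge\kappa\lambda\gamma_i\rho_{i-1}^\kappa$. Hence
\begin{equation}\label{eq:tele}
\sum_{i>k}\gamma_i\rho_{i-1}^\kappa\le\frac{\delta^\kappa}{\kappa\lambda}.
\end{equation}
The matrices $B_i=(\id-\gamma_iA)/(1-\gamma_i\lambda)$ have norm one, and $Y_i=y_i/\rho_i$
satisfies $Y_i=B_iY_{i-1}-(\eta_i/\rho_i)\sum_{j\in\Omega_i}\zeta_j$. By
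Lemma~\ref{lem:max}, there is $K=K(\epsilon)$ such that
$\pr(\max_{i\ge k}|Y_i|>K-1)\le\epsilon/2$.

Define $D_k=(x_k-y_k)/\rho_k$ and
\[
D_i=B_iD_{i-1}-\ind{|x_{i-1}|\le K\rho_{i-1}}\,
\frac{\eta_i}{\rho_i}\sum_{j\in\Omega_i}\{R(x_{i-1})+m_j\}.
\]
Write $D_i=D_i'+D_i''$, where $D''$ starts from zero and is driven by the terms $m_j$ only.
By \eqref{eq:tele},
\[
|D_i'|\le\epsilon+CK^q\sum_{l>k}\gamma_l\rho_{l-1}^{q-1}\le\epsilon+CK^q\delta^{q-1}.
\]
By Lemma~\ref{lem:max}, \eqref{eq:m} and \eqref{eq:tele},
\[
\pr\big(\max_{i\ge k}|D_i''|>\epsilon\big)
\le C\epsilon^{-2}K^p\sum_{i>k}\gamma_i\eta_i^{p-1}\le C\epsilon^{-2}K^p\delta^{p-1}.
\]
Take $\delta$ small. Then, with probability at least $1-\epsilon$, we have $|Y_i|\le K-1$
and $|D_i|\le3\epsilon<1$ for all $i\ge k$. On this event, induction with \eqref{eq:rec}
shows that $D_i=(x_i-y_i)/\rho_i$ and $|x_i|\le K\rho_i$ for all $i\ge k$.
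\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
Since $G(v)\le Cv^p$, \eqref{eq:sN} gives
$s_N^p\le C\sum_i\gamma_i\eta_i^{p-1}e^{-a\tau_i}$. This tends to zero by
Proposition~\ref{pr:moment}.

Fix $\epsilon$, and take $S=s_N/\Pi_N$ in Lemma~\ref{lem:cone}. Then
$\rho_0=1/c_{N,0}\to\infty$ and $\rho_N=s_N\to0$. Let $k$ be the first index with
$\rho_k\le\delta$. We have $\rho_k\ge(1-\lambda\bar\gamma)\delta$. Moreover
$\Pi_k\le\delta c_{N,0}\to0$, so $t_k\to\infty$. Proposition~\ref{pr:moment} gives
$\pr(|x_k|+|y_k|>\epsilon\rho_k)\to0$. As $\epsilon$ is arbitrary, the lemma yields
\begin{equation}\label{eq:lin}
x_N-y_N=o_{\pr}(s_N).
\end{equation}
Put $u_i=-P_{N,i}u/\|P_{N,i}\|$, so that $|u_i|\le|u|$. By \eqref{eq:cf}, \eqref{eq:null}
and \eqref{eq:sN},
\[
\log\E e^{\rmi u^\top y_N/s_N}=\sum_{i=1}^Nb_iG(c_{N,i})\{\Psi(u_i)+o(1)\}
=\log\E e^{\rmi u^\top Z_N}+o(1).
\]
This proves the first claim.

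Now let $\eta_i$ be non-increasing and $c_{N,0}\to0$. Fix $T$. If $t_i\le T+1$, then
$c_{N,i}\le C_Tc_{N,0}$. If $t_i>T+1$, consider the batches $l\le i$ with $t_i-t_l\le1$.
They satisfy $c_{N,l}\ge c\,c_{N,i}$. Their steps add up to at least one, so they contain
at least $1/\max_{t_l\ge T}\eta_l$ observations. By \eqref{eq:sN},
$G(c\,c_{N,i})\le\max_{t_l\ge T}\eta_l$. Letting $N\to\infty$ and then $T\to\infty$ gives
\eqref{eq:null}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:series}]
The number $S_N=s_N/\Pi_N$ solves $\sum_{i\le N}b_iG(\eta_i/(\Pi_iS_N))=1$, so it increases
to a limit $S_\infty$. Since $G(zv)/G(v)$ lies between $z$ and $z^2$, this limit is finite
if and only if $\sum_ib_iG(\eta_i/\Pi_i)<\infty$. Convergence of this series, or of
$\mathcal S$, forces $\eta_i/\Pi_i\to0$, and the terms of the two series are then
equivalent. Hence $S_\infty<\infty$ if and only if $\mathcal S<\infty$.

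(i) Here $c_{N,i}\to0$ for each fixed $i\ge0$. If $b_i\to\infty$, then \eqref{eq:null}
follows from $G(c_{N,i})\le1/b_i$. In the monotone case it follows from
Theorem~\ref{th:stable}. By \eqref{eq:lin} and \eqref{eq:null}, for each fixed $j$ the
vector $x_N/s_N$ is within $o_\pr(1)$ of a vector independent of $\F_j$. This gives the
conditional statement.

(ii) Apply Lemma~\ref{lem:cone} with $S=\delta/\Pi_k$, which exceeds $S_\infty$ for large
$k$. Let $N\to\infty$, then $k\to\infty$, then $\epsilon\to0$. With
Proposition~\ref{pr:moment}, this shows that $\sup_i|x_i-y_i|/\Pi_i<\infty$ almost surely.
Lemma~\ref{lem:max} gives the same for $|y_i|/\Pi_i$. Thus $x_i/\Pi_i$ is almost surely
bounded. By \eqref{eq:rec},
\[
\frac{x_i}{\Pi_i}=B_i\frac{x_{i-1}}{\Pi_{i-1}}-e_i,\qquad
e_i=\frac{\eta_i}{\Pi_i}\sum_{j\in\Omega_i}\{\zeta_j+m_j+R(x_{i-1})\}.
\]
We claim that $\sum_ie_i$ converges almost surely. As in \eqref{eq:tele},
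$\sum_i\gamma_i\Pi_{i-1}^\kappa<\infty$ for $\kappa\in(0,1]$, so the terms containing $R$
are absolutely summable. A series of martingale differences $\Delta_j$ converges almost
surely on the event $\{\sum_j\E[\phi(|\Delta_j|)\mid\F_{j-1}]<\infty\}$, by the conditional
three-series theorem \cite[Theorem 2.16]{HH}. For the terms $\zeta_j$, this sum is a
multiple of $\sum_ib_iG(\eta_i/\Pi_i)$. For the terms $m_j$, it is at most
$C\sup_i(|x_i|/\Pi_i)^p\sum_i\gamma_i\eta_i^{p-1}$, which is finite because
$\eta_i\le C\Pi_i$. The claim follows.

Since $QB_i=Q$, the sequence $Qx_i/\Pi_i$ converges. Let $u$ be an eigenvector of $A$ with
eigenvalue $\lambda'>\lambda$. Then
\[
\frac{u^\top x_i}{\Pi_i}=\omega_i\Big(u^\top x_0-\sum_{l\le i}\frac{u^\top e_l}{\omega_l}\Big),
\qquad \omega_i=\prod_{l\le i}\frac{1-\gamma_l\lambda'}{1-\gamma_l\lambda}\downarrow0 .
\]
This tends to zero by Kronecker's lemma. So $x_i/\Pi_i\to W=QW$.

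If the conclusion of (i) held, $W$ would have the law of $-S_\infty Q\Lambda$ conditionally
on every non-null event of $\bigcup_j\F_j$. It would be independent of the data, hence
constant. This forces $Q\Lambda=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
Apply \eqref{eq:slow} on successive time intervals of length between $1$ and
$1+\bar\gamma$. For every $\epsilon>0$, this gives
\begin{equation}\label{eq:chain}
|\log(\eta_i/\eta_N)|\le C_\epsilon+\epsilon\tau_i,\qquad0\le i\le N.
\end{equation}
In particular, the numbers $v_i=\eta_i\Pi_N/(\eta_N\Pi_i)$ are bounded. Put
$\pi_i(z)=b_iG(zv_iw_N\eta_N)$, and note that $w_N\eta_N\to0$ and
$G(w_N\eta_N)\sim\eta_N$.

Let $z$ range over a compact subset of $(0,\infty)$. Then
$\pi_i(z)\le Cb_iv_i\eta_N\le C\gamma_ie^{-a\tau_i}$. By regular variation of $G$,
$\pi_i(z)\sim z^\alpha\gamma_i\|P_{N,i}\|^\alpha$ uniformly for $\tau_i\le T$. Hence
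$\sum_i\pi_i(z)=z^\alpha\sum_i\gamma_i\|P_{N,i}\|^\alpha+o(1)$, and the last sum lies in
$[c,C]$.

The solution of $\sum_i\pi_i(z)=1$ is $z_N=1/(w_Ns_N)$, so $z_N$ stays in a compact subset
of $(0,\infty)$. Therefore $c_{N,i}=z_Nv_iw_N\eta_N\to0$ uniformly, and
Theorem~\ref{th:stable} gives $w_Nx_N\approx Z_N/z_N$. By the same estimates, the exponent
of $Z_N/z_N$ is $\sum_i\gamma_i\Psi(-P_{N,i}u)+o(1)$. The terms are bounded by
$C\gamma_ie^{-a\tau_i}$. The sum therefore converges to
$\int_0^\infty\Psi(-e^{-tA}u)\rmd t$ if $\gamma=0$, and to
$\gamma\sum_k\Psi(-(\id-\gamma A)^ku)$ if $\gamma>0$.
\end{proof}

\section{Rate of convergence}\label{sec:rate}

We use the convex distance and the Wasserstein distance,
\[
d_{\mathrm C}(U,V)=\sup_{E}|\pr(U\in E)-\pr(V\in E)|,\qquad
d_{\mathrm W}(U,V)=\sup_{\varphi}|\E\varphi(U)-\E\varphi(V)|.
\]
Here $E$ ranges over convex Borel sets and $\varphi$ over $1$-Lipschitz functions. Even for
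i.i.d.\ sums, a rate requires more than regular variation. We assume that a Zolotarev
distance \cite{Zol} between $\zeta$ and $\Lambda$ is finite. Write
$[g]_\kappa=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^\kappa$.

\begin{assumption}\label{as:second}
Assumption~\ref{as:H} holds with $q=2$, and Assumption~\ref{as:noise} holds for every
$p\in(1,\alpha)$. The measure $\nu$ is not carried by a hyperplane, and
$\overline F(t)\sim t^{-\alpha}$. For some $\beta\in(\alpha,2]$ and all Lipschitz $C^1$
functions $f$,
\begin{equation}\label{eq:zol}
|\E f(\zeta)-\E f(\Lambda)|\le C[\nabla f]_{\beta-1}.
\end{equation}
\end{assumption}

A constant factor in the tail can be absorbed by rescaling $\theta$. With this
normalization, Example~\ref{ex:ols} satisfies the assumption with $\beta=2$, by
Lemma~\ref{lem:zol}.

\begin{assumption}\label{as:sched2}
For $0\le i\le N$, $|\log(\eta_i/\eta_N)|\le C+a\tau_i/3$.
\end{assumption}

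By \eqref{eq:chain}, this holds for all schedules of Corollary~\ref{cor:slow}. It also
holds for $\gamma_i=\gamma$ and $b_i=\lceil\mu^i\rceil$ with $0<\log\mu\le a\gamma/3$.

In this section we put $\eta=\eta_N$ and $s=\eta^{1-1/\alpha}$, so that $w_N\sim1/s$. The
normalized error and its strictly stable approximation are
\[
X_N=\frac{\theta_N-\theta^*}{s},\qquad
\widetilde Z_N=-\frac1s\sum_{i=1}^N\gamma_ib_i^{1/\alpha-1}P_{N,i}\Lambda_i .
\]

\begin{theorem}\label{th:rate}
Under Assumptions~\ref{as:second} and~\ref{as:sched2},
\begin{align}
d_{\mathrm C}(X_N,\widetilde Z_N)&\le C\Big(\frac{\gamma_N}{b_N}\Big)^{(\alpha-1)/2}
+C\Big(\frac{\gamma_N}{b_N}\Big)^{\beta/\alpha-1},\label{eq:BE}\\
d_{\mathrm W}(X_N,\widetilde Z_N)&\le C\Big(\frac{\gamma_N}{b_N}\Big)^{(\alpha-1)^2/\alpha}
+C\Big(\frac{\gamma_N}{b_N}\Big)^{\beta/\alpha-1}.\label{eq:W}
\end{align}
\end{theorem}

\begin{theorem}\label{th:lower}
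Fix $\alpha\in(1,2)$, $0<a<L$, and any schedule satisfying Assumptions~\ref{as:sched}
and~\ref{as:sched2}. Among the models satisfying Assumption~\ref{as:second} with $\beta=2$,
\begin{enumerate}
\item[(i)] there is one with $d=1$ and linear $H$ for which both distances are at least
$c\eta^{2/\alpha-1}$;
\item[(ii)] there is one with $d=2$ and exactly stable noise for which
\[
d_{\mathrm C}(X_N,\widetilde Z_N)\ge c\eta^{(\alpha-1)/2},\qquad
d_{\mathrm W}(X_N,\widetilde Z_N)\ge c\eta^{(\alpha-1)^2/\alpha}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{as:second} hold. Consider a fixed schedule such that
$\gamma_i\downarrow0$ is regularly varying with index in $(-1,0]$ and
$\eta_{i+1}/\eta_i=1+O(1/i)$. Then \eqref{eq:BE} and \eqref{eq:W} hold with $Z_\infty$ in
place of $\widetilde Z_N$, after adding $C\gamma_N+C/(N\gamma_N)$ to the right-hand sides.
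\end{corollary}

\paragraph{Comments:}
\begin{enumerate}
\item Corollary~\ref{cor:rate} is a quantitative form of \cite[Theorem 4.5]{GKS} and of
\cite[Theorem 4.1]{BMY}. The vector $\widetilde Z_N$ depends on the same unknowns as
$Z_\infty$, namely $A$ and $\nu$, and using it avoids the two extra terms.

\item Let $\beta=2$. The nonlinearity determines the rate in \eqref{eq:BE} when
$\alpha<(\sqrt{17}-1)/2$, and in \eqref{eq:W} when $\alpha<(1+\sqrt5)/2$. Above these
thresholds, the rate is that of an i.i.d.\ sum of $1/\eta$ terms.

\item The term $\eta^{(\alpha-1)/2}=s^{\alpha/2}$ has a simple source. With probability of
order $s^{\alpha/2}$, a recent jump moves one coordinate by $\sqrt s$. The quadratic part
of $H$ then shifts another coordinate by $s$, which is its typical size. This needs two
coordinates, and we do not claim that the exponent $(\alpha-1)/2$ is optimal for $d=1$.

\item For a constant learning rate, \cite[Theorem 4]{LLWW} bounds the $L^1$ linearization
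error by $Cs^p$, $p<\alpha$, up to a transient. This gives the first term of \eqref{eq:W}
with an arbitrarily small loss in the exponent. The bound \eqref{eq:BE} is of a different
kind. The usual smoothing argument only gives $d_{\mathrm C}\le C\sqrt{d_{\mathrm W}}$,
whereas the right-hand side of \eqref{eq:BE} is smaller than that of \eqref{eq:W}.
\end{enumerate}

\paragraph{Complexity comparison.}
For $\gamma_i\asymp i^{-\rho}$ and $b_i\asymp i^r$, we have
$\eta\asymp n^{-(r+\rho)/(r+1)}$. For the geometric batches allowed by
Assumption~\ref{as:sched2}, we have $\eta\asymp1/n$. A convex confidence region calibrated
on $\widetilde Z_N$ then has size of the optimal order $n^{1/\alpha-1}$. For $\beta=2$, its
coverage error is $O(n^{-(\alpha-1)/2}+n^{1-2/\alpha})$.

\medskip
For the proofs, note that $\eta\to0$ and $s^\alpha=\eta^{\alpha-1}$. Fix $p$ so close to
$\alpha$ that
\begin{equation}\label{eq:p}
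2(p-1)\ge\alpha-1,\qquad \frac p\alpha-\frac1p\ge\frac{\alpha-1}2 .
\end{equation}
This is possible because $\alpha<2$. Assumption~\ref{as:sched2} gives
$\eta_l\le C\eta e^{a\tau_i/3}e^{a(t_i-t_l)/3}$ for $0\le l\le i$. Insert this in
\eqref{eq:moment}, using the case $l=0$ for the first term. We obtain
\begin{equation}\label{eq:moment2}
\E|x_i|^p\le C(\eta e^{a\tau_i/3})^{p-1},\qquad e^{-at_N/3}\le C\eta .
\end{equation}
The next lemma upgrades this to a maximal inequality with the exact exponent $\alpha$.

\begin{lemma}\label{lem:tail}
For $\ell\in(0,1]$, let $\ell_i=\ell e^{a\tau_i/3}$ and
$\mathcal E_\ell=\{|x_i|\le\ell_i\text{ for }0\le i\le N\}$. With $C$ independent of
$\ell$,
\[
\pr(\mathcal E_\ell^c)+\max_{0\le i\le N}\E\phi(|x_i|/\ell_i)\le C(s/\ell)^\alpha .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $|x_{i-1}-\gamma_iH(\theta_{i-1})|/\ell_i\le|x_{i-1}|/\ell_{i-1}$. So
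Lemma~\ref{lem:max} applies to $x_i/\ell_i$, with increments $-\eta_i(\zeta_j+m_j)/\ell_i$.
Since $\phi(t+t')\le4\phi(t)+4\phi(t')$, there are three terms to bound.

The starting point gives $\phi(|x_0|/\ell_0)\le C(\eta/\ell)^\alpha$, by
\eqref{eq:moment2}. As $G(v)\le Cv^\alpha$ for all $v>0$, the $\zeta_j$ give at most
\[
C\sum_i\gamma_i\eta_i^{\alpha-1}\ell_i^{-\alpha}
\le C\eta^{\alpha-1}\ell^{-\alpha}\sum_i\gamma_ie^{-a\tau_i/3}.
\]
By \eqref{eq:m} and \eqref{eq:moment2}, the $m_j$ give at most
\[
C\sum_i\gamma_i\eta_i^{p-1}\ell_i^{-p}\,\E|x_{i-1}|^p
\le C\eta^{2(p-1)}\ell^{-p}\sum_i\gamma_ie^{-(2-p)a\tau_i/3}.
\]
By \eqref{eq:basic} and \eqref{eq:p}, each of the three is at most $C(s/\ell)^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
We treat the two distances together. Whenever $j$ and $i$ appear in the same formula, $i$
is the batch containing $j$.

\medskip\noindent\emph{Step 1: truncation.}
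For $d_{\mathrm C}$, take $\ell=\sqrt s$ and
$R_j=R(x_{i-1})\ind{|x_{i-1}|\le\ell_{i-1}}$. For $d_{\mathrm W}$, take $\ell=1$ and
$R_j=R(x_{i-1})$. Since $|R(x)|\le C\phi(|x|)$, in both cases
$|R_j|\le C\ell_{i-1}^2\phi(|x_{i-1}|/\ell_{i-1})$. Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:Rj}
\E|R_j|\le C\ell^{2-\alpha}s^\alpha e^{2a\tau_i/3}.
\end{equation}
Put $T_j=-\eta_iP_{N,i}/s$ and $U_j=\sum_{l\le j}T_l(\zeta_l+m_l+R_l)$. By \eqref{eq:rec},
\begin{equation}\label{eq:XU}
X_N=P_{N,0}x_0/s+U_n .
\end{equation}
In the Wasserstein case this always holds. In the convex case it holds on
$\mathcal E_{\sqrt s}$, whose complement has probability at most $Cs^{\alpha/2}$.

Let $\epsilon=\eta^{1/\alpha}=\eta/s$, and let $M\ge1$ be a constant chosen in Step~4.
Until then, $C$ does not depend on $M$, and we assume $M\epsilon\le1$. Let $\chi$ be
independent of everything else, with a fixed smooth density supported in the unit ball.
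Define
\[
V_j=M\epsilon\chi+\sum_{l=j+1}^nT_l\Lambda_l,\qquad W_j=U_j+V_j,\qquad0\le j\le n .
\]
Then $W_n=U_n+M\epsilon\chi$, and $W_0$ has the law of $\widetilde Z_N+M\epsilon\chi$.

\medskip\noindent\emph{Step 2: smoothing by the remaining noise.}
Let $h_j=\eta_i$ and $v_j=h_{j+1}+\dots+h_n$. Then
$\tau_i\le v_j<v_{j-1}\le\tau_i+\bar\gamma$. Define
\[
\sigma(t)=\max\{M\epsilon,\min(t,1)^{1/\alpha}\},\qquad\sigma_j=\sigma(v_j)\le1 .
\]
If $v_j<1$, then $h_j\le C\epsilon^\alpha$. Hence $\sigma_j\le\sigma_{j-1}\le C\sigma_j$
for all $j$.

We have $\|T_j\|\le h_je^{-a\tau_i}/s\le C\epsilon$. For $\kappa\in[1,2]$, it follows that
$\|T_j\|^\kappa\le C\eta^{\kappa/\alpha-1}h_je^{-a\tau_i}$. Compare the $j$th term below
with an integral over $[v_j,v_{j-1}]$. For $0\le\kappa'\le2$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^n\frac{\|T_j\|^\kappa}{\sigma_j^{\kappa'}}\,e^{2a\tau_i/3}
\le C\eta^{\kappa/\alpha-1}\int_0^\infty\frac{e^{-at/3}}{\sigma(t)^{\kappa'}}\,\rmd t .
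\end{equation}
The integral is at most $C$ if $\kappa'<\alpha$. It is at most
$C(M\epsilon)^{\alpha-\beta}$ if $\kappa'=\beta$.

The bound on $\|T_l\|^\alpha$ gives $\sum_{l>j}\|T_l\|^\alpha\le C\min(v_j,1)$. If
$v_l\le1$, then $h_l\ge c\eta$, so $|T_lu|^\alpha\ge ch_l|u|^\alpha$. Hence
$\sum_{l>j}|T_lu|^\alpha\ge c\min(v_j,1)|u|^\alpha$. Also
$-\operatorname{Re}\Psi(u)\ge c|u|^\alpha$, because $\nu$ is not carried by a hyperplane.
So Lemma~\ref{lem:density} applies, uniformly in $j<n$, to
$\min(v_j,1)^{-1/\alpha}\sum_{l>j}T_l\Lambda_l$.

Both summands of $V_j/\sigma_j$ therefore have bounded $p$th moments, and at least one has
a density satisfying \eqref{eq:weighted}. By the last assertion of that lemma, $V_j$ has a
smooth density $g_j$, and for $k=1,2$ and $r\ge0$,
\begin{equation}\label{eq:gj}
\E|V_j|\le C\sigma_j,\qquad
\int_{|z|\ge r}|\nabla^kg_j(z)|\,\rmd z\le C\sigma_j^{-k}(1+r/\sigma_j)^{-p}.
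\end{equation}
The case $j=0$ also shows that $\widetilde Z_N$ and $W_0$ satisfy the hypothesis of
Lemma~\ref{lem:shell} with a bounded constant.

\medskip\noindent\emph{Step 3: derivative bounds.}
In the convex case, let $\varphi=\mathbf 1_E$ for a convex Borel set $E$, and put
$\delta=\max_jd_{\mathrm C}(W_j,W_0)$. In the Wasserstein case, let $\varphi$ be
$1$-Lipschitz, and put $\delta=0$. Define
\[
\varphi_j(x)=\E\varphi(x+V_j),\qquad f_j(z)=\varphi_j(U_{j-1}+T_jz),\qquad
\bar f_j(z)=\E f_j(z).
\]
We claim that for $k=1,2$,
\begin{equation}\label{eq:der}
|\nabla^kf_j|\le C\Big(\frac{\|T_j\|}{\sigma_j}\Big)^k,\qquad
|\nabla^k\bar f_j|\le C\Big(\frac{\|T_j\|}{\sigma_j}\Big)^k(\sigma_j+\delta).
\end{equation}
For Lipschitz $\varphi$, \eqref{eq:gj} gives $|\nabla^k\varphi_j|\le C\sigma_j^{1-k}$,
which proves both bounds.

Let $\varphi=\mathbf 1_E$. We have $\int\nabla^kg_j=0$, and $\varphi(x+z)=\varphi(x)$ for
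$|z|<\dist(x,\partial E)$. So \eqref{eq:gj} gives
\begin{equation}\label{eq:local}
|\nabla^k\varphi_j(x)|\le C\sigma_j^{-k}\{1+\dist(x,\partial E)/\sigma_j\}^{-p}.
\end{equation}
This proves the first bound. The vector $V_{j-1}$ is independent of $U_{j-1}$, and
$\pr(|V_{j-1}|\le C\sigma_j)\ge1/2$. Hence, for all $y\in\R^d$ and $r>0$,
\begin{align*}
\pr\{\dist(U_{j-1}+y,\partial E)\le r\}
&\le2\,\pr\{\dist(W_{j-1}+y,\partial E)\le r+C\sigma_j\}\\
&\le4\delta+C(r+\sigma_j).
\end{align*}
For the last step, the neighborhood of $\partial E$ is contained in the difference of two
nested convex sets, as in Lemma~\ref{lem:shell}. We replace $W_{j-1}$ by $W_0$ at cost
$2\delta$ and apply that lemma.

Take $r=2^m\sigma_j$ for $m\ge0$. At $x=U_{j-1}+T_jz$, the expectation of the last factor
in \eqref{eq:local} is at most
$C\sum_m2^{-mp}(\delta+2^m\sigma_j)\le C(\delta+\sigma_j)$, since $p>1$. This proves
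\eqref{eq:der}.

\medskip\noindent\emph{Step 4: replacement.}
Write $\E\varphi(W_j)-\E\varphi(W_{j-1})=I_j+J_j+K_j$, where
\begin{align*}
I_j&=\E[f_j(\zeta_j+m_j+R_j)-f_j(\zeta_j+m_j)],\\
J_j&=\E[f_j(\zeta_j+m_j)-f_j(\zeta_j)-m_j^\top\nabla f_j(0)],\\
K_j&=\E\bar f_j(\zeta)-\E\bar f_j(\Lambda).
\end{align*}
Here we used that $f_j$ is $\F_{j-1}$-measurable, that $m_j$ is conditionally centered, and
that $\zeta_j$ and $\Lambda_j$ are independent of $\F_{j-1}$. We also use the interpolation
inequality $[\nabla f]_\kappa\le2(\sup|\nabla f|)^{1-\kappa}(\sup|\nabla^2f|)^\kappa$ for
$0<\kappa\le1$.

By \eqref{eq:Rj}, \eqref{eq:der} and \eqref{eq:sum} with $\kappa=\kappa'=1$,
\[
\sum_j|I_j|\le C\ell^{2-\alpha}s^\alpha\eta^{1/\alpha-1}=C\ell^{2-\alpha}s^{\alpha-1}.
\]
This is $C\eta^{(\alpha-1)/2}$ if $\ell=\sqrt s$, and $C\eta^{(\alpha-1)^2/\alpha}$ if
$\ell=1$.

By \eqref{eq:der}, H\"older's inequality, \eqref{eq:m} and \eqref{eq:moment2},
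\[
|J_j|\le C\Big(\frac{\|T_j\|}{\sigma_j}\Big)^p\,
\E\big[|m_j|(|\zeta_j|+|m_j|)^{p-1}\big]
\le C\Big(\frac{\|T_j\|}{\sigma_j}\Big)^p\eta^{1-1/p}e^{a\tau_i/3}.
\]
By \eqref{eq:sum} with $\kappa=\kappa'=p$ and by \eqref{eq:p},
\[
\sum_j|J_j|\le C\eta^{p/\alpha-1/p}\le C\eta^{(\alpha-1)/2}
\le C\eta^{(\alpha-1)^2/\alpha}.
\]

By \eqref{eq:zol} and \eqref{eq:der},
$|K_j|\le C(\|T_j\|/\sigma_j)^\beta(\sigma_j+\delta)$. Apply \eqref{eq:sum} with
$\kappa=\beta$, once with $\kappa'=\beta-1$ and once with $\kappa'=\beta$. Since
$\eta^{\beta/\alpha-1}=\epsilon^{\beta-\alpha}$,
\[
\sum_j|K_j|\le C\eta^{\beta/\alpha-1}+CM^{\alpha-\beta}\delta .
\]

These bounds control every partial sum of the telescoping series, uniformly in $\varphi$.
In the convex case they give
\[
\delta\le C\eta^{(\alpha-1)/2}+C\eta^{\beta/\alpha-1}+CM^{\alpha-\beta}\delta .
\]
Fix $M$ such that $CM^{\alpha-\beta}\le1/2$. Then $\delta$ is bounded by the right-hand
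side of \eqref{eq:BE}. In the Wasserstein case, $d_{\mathrm W}(W_n,W_0)$ is bounded by the
right-hand side of \eqref{eq:W}.

\medskip\noindent\emph{Step 5: removing the smoothing.}
By \eqref{eq:moment2}, $|P_{N,0}x_0|/s\le C\epsilon$. So there is $r=O(\epsilon)$,
$r\ge M\epsilon$, such that $|X_N-W_n|\le r$ whenever \eqref{eq:XU} holds. Thus
$d_{\mathrm W}(X_N,\widetilde Z_N)\le d_{\mathrm W}(W_n,W_0)+2r$. In the convex case, with
the notation of Lemma~\ref{lem:shell},
\[
\pr(\widetilde Z_N\in E^{-2r})-\delta-Cs^{\alpha/2}\le\pr(X_N\in E)
\le\pr(\widetilde Z_N\in E^{2r})+\delta+Cs^{\alpha/2}.
\]
That lemma gives $d_{\mathrm C}(X_N,\widetilde Z_N)\le\delta+Cs^{\alpha/2}+C\epsilon$.
Since $\epsilon\le\epsilon^{\beta-\alpha}=\eta^{\beta/\alpha-1}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In both models, $\psi(\theta;\xi)=\Phi(\theta)+\xi^\top\theta$, $\theta_0=\theta^*=0$ and
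$A=\lambda\id$ with $\lambda=(a+L)/2$.

(i) Take $\Phi(\theta)=\lambda\theta^2/2$ and $\xi=\Lambda+\mathcal N$, where $\Lambda$ is
symmetric and $\mathcal N$ is an independent standard normal variable. Taylor's formula
gives \eqref{eq:zol} with $\beta=2$. The variable $X_N$ has the law of
$\widetilde Z_N+\sqrt v\,\mathcal N$, where $v=\sum_jT_j^2$. By the estimates of Step~2,
$v\asymp\eta^{2/\alpha-1}$, and $\widetilde Z_N$ has characteristic function
$e^{-k_N|u|^\alpha}$ with $k_N\asymp1$.

The function $\varphi(x)=e^{-x^2/2}=\E e^{\rmi x\mathcal N}$ is $1$-Lipschitz. It is also a
mixture of indicators of intervals. So both distances are at least
\[
\E\varphi(\widetilde Z_N)-\E\varphi(X_N)
=\E\big[e^{-k_N|\mathcal N|^\alpha}(1-e^{-v\mathcal N^2/2})\big]\ge cv .
\]

(ii) Let $\xi=\Lambda$ have two i.i.d.\ symmetric stable coordinates, and take
\[
\Phi(x)=\tfrac\lambda2|x|^2+\varepsilon\arctan(x^{(1)})\,(1-\cos x^{(2)}).
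\]
The perturbation has bounded second and third derivatives, and its gradient and Hessian
vanish at zero. So the assumptions hold for a small fixed $\varepsilon>0$. Here $y_N/s$ has
the law of $\widetilde Z_N$, and the two coordinates of the process $y$ are independent.

The function $R^{(1)}(x)=\varepsilon(1-\cos x^{(2)})/\{1+(x^{(1)})^2\}$ is non-negative,
and it is at least $c(x^{(2)})^2$ for $|x|\le1$. Hence
\[
D:=y_N^{(1)}-x_N^{(1)}=\sum_{i=1}^N\gamma_i\frac{\Pi_N}{\Pi_i}R^{(1)}(x_{i-1})\ge0 .
\]
Let $\tau_i\le1$. On $\mathcal E_\ell$ we have $|x_{i-1}|\le C\ell$ and
\[
|x_{i-1}-y_{i-1}|\le C\sum_{l<i}\gamma_le^{-a(t_{i-1}-t_l)}\ell_{l-1}^2\le C\ell^2 .
\]
So for all sufficiently small $\ell$,
\begin{equation}\label{eq:D}
D\ge c\ell^3\Gamma\ \text{ on }\mathcal E_\ell,\qquad\text{where}\quad
\Gamma=\sum_{i:\,\tau_i\le1}\gamma_i\ind{|y_{i-1}^{(2)}|\ge\ell^{3/2}}\le1+\bar\gamma .
\end{equation}
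For these $i$, the variable $y_{i-1}^{(2)}$ is symmetric stable. The $\alpha$th power of
its scale is a constant times
$\sum_{l<i}\gamma_l\eta_l^{\alpha-1}(\Pi_{i-1}/\Pi_l)^\alpha$, which is at least
$cs^\alpha$ by Assumption~\ref{as:sched2}. Hence $\E\Gamma\ge cs^\alpha\ell^{-3\alpha/2}$
whenever $\ell^{3/2}\ge s$.

By \eqref{eq:D} and Lemma~\ref{lem:tail},
$\E D\ge c\ell^3s^\alpha(c\ell^{-3\alpha/2}-C\ell^{-\alpha})$. For a small fixed $\ell$,
this is at least $c's^\alpha$. Therefore
$d_{\mathrm W}(X_N,\widetilde Z_N)\ge\E D/s\ge c's^{\alpha-1}$, as claimed.

For the convex distance, take $\ell=s^{1/3}$. Then $\E\Gamma\ge cs^{\alpha/2}$ and
$\pr(\mathcal E_\ell^c)\le Cs^{2\alpha/3}$. The variable $y_N^{(1)}/s$ is independent of
$\Gamma$. It is symmetric stable with scale of order one, so its density is bounded below
on bounded sets. Thus
\begin{align*}
\pr(x_N^{(1)}\le0)-\pr(y_N^{(1)}\le0)&=\pr(0<y_N^{(1)}\le D)\\
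&\ge\pr(0<y_N^{(1)}/s\le c\Gamma)-Cs^{2\alpha/3}
\ \ge\ cs^{\alpha/2}-Cs^{2\alpha/3}.
\end{align*}
Since $2\alpha/3>\alpha/2$, this is at least $c'\eta^{(\alpha-1)/2}$ for large $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For $i\ge N/2$, we have $\gamma_i\le C\gamma_N$ and
$|\log(\eta_i/\eta_N)|\le C(N-i)/N\le C\tau_i/(N\gamma_N)$. As $N\gamma_N\to\infty$,
\eqref{eq:slow} holds, and so does Assumption~\ref{as:sched2}. It remains to compare
$\widetilde Z_N$ with $Z_\infty$.

Let $k_0(t)=-e^{-tA}$. Let $k_1(t)=-(\eta_i/\eta_N)^{1-1/\alpha}P_{N,i}$ for
$t\in[\tau_i,\tau_{i-1})$, and $k_1(t)=0$ for $t\ge t_N$. Then $Z_\infty$ and
$\widetilde Z_N$ have the laws of $\int k_0\,\rmd\Lambda$ and $\int k_1\,\rmd\Lambda$. Both
kernels are bounded by $Ce^{-2at/3}$. On the intervals with $i\ge N/2$, we have
$\|P_{N,i}-e^{-tA}\|\le C\gamma_N(1+t)e^{-at}$. All other $t$ satisfy $t\ge N\gamma_N/2$.
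Hence
\begin{equation}\label{eq:kernel}
\|k_1(t)-k_0(t)\|\le C\Big(\gamma_N+\frac1{N\gamma_N}\Big)(1+t)e^{-2at/3}.
\end{equation}

For $v\in[0,1]$, let $Z^v$ be the stable vector whose exponent is $1-v$ times that of
$Z_\infty$ plus $v$ times that of $\widetilde Z_N$. Lemma~\ref{lem:density} applies to it
uniformly. Let $\varphi\in C_c^\infty$ satisfy $|\varphi|\le1$ or $|\nabla\varphi|\le1$,
and put
\[
f(x)=\E[\varphi(x+Z^v)-\varphi(Z^v)-x^\top\nabla\varphi(Z^v)].
\]
Then $|\nabla f(x)|\le C\min(|x|,1)$. By Fourier inversion,
\[
\frac{\rmd}{\rmd v}\E\varphi(Z^v)
=\int_0^\infty\!\!\int\{f(k_1(t)z)-f(k_0(t)z)\}\,\nu(\rmd z)\,\rmd t .
\]
In absolute value this is at most $C\int\phi(|z|)\nu(\rmd z)\int\|k_1-k_0\|\rmd t$. These
test functions control the total variation and Wasserstein distances, so \eqref{eq:kernel}
completes the proof.
\end{proof}

\appendix
\section{Lemmas}

\begin{lemma}\label{lem:smooth}
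Let $\Upsilon(x)=\int_0^{|x|}\min(t,1)\rmd t$. For $x\in\R^d$ and a centered random vector
$\Delta$,
\[
\E|x+\Delta|^p\le|x|^p+C\,\E|\Delta|^p,\qquad
\E\Upsilon(x+\Delta)\le\Upsilon(x)+2\,\E\phi(|\Delta|).
\]
\end{lemma}

\begin{proof}
Suppose $|\nabla f(x)-\nabla f(y)|\le\omega(|x-y|)$ with $\omega$ non-decreasing. Then
$f(x+\Delta)\le f(x)+\Delta^\top\nabla f(x)+|\Delta|\omega(|\Delta|)$. For $f=|\cdot|^p$,
take $\omega(t)=Ct^{p-1}$. The gradient of $\Upsilon$ is the projection onto the unit ball,
so there we take $\omega(t)=2\min(t,1)$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $Y_0$ be deterministic and $Y_j=Y_{j-1}'+\Delta_j$. Suppose that the $\Delta_j$ are
martingale differences, and that $Y_{j-1}'$ is $\F_{j-1}$-measurable with
$|Y_{j-1}'|\le|Y_{j-1}|$. Put $B=2\phi(|Y_0|)+4\sum_j\E\phi(|\Delta_j|)$. Then
\[
\sup_j\E\phi(|Y_j|)\le B,\qquad\pr\big(\sup_j|Y_j|>t\big)\le B/\phi(t).
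\]
\end{lemma}

\begin{proof}
We have $\phi(|x|)/2\le\Upsilon(x)\le\phi(|x|)$. By Lemma~\ref{lem:smooth},
$\Upsilon(Y_j)-2\sum_{l\le j}\E[\phi(|\Delta_l|)\mid\F_{l-1}]$ is a supermartingale. Take
expectations at a fixed time, and at the minimum of a fixed time and the first $j$ with
$|Y_j|>t$.
\end{proof}

To apply this lemma to a batched recursion, we add the observations one at a time and
perform the contraction at the first observation of each batch. A related smoothed Lyapunov
function is used in \cite{LLWW}.

\begin{lemma}\label{lem:density}
Let $V$ be a centered $\alpha$-stable vector whose L\'evy measure gives mass at most $K$ to
$\{|z|>1\}$. Suppose that $|\E e^{\rmi u^\top V}|\le e^{-|u|^\alpha/K}$. Then
$\E|V|^p\le C$, and $V$ has a smooth density $g$ with
\begin{equation}\label{eq:weighted}
\int(1+|z|)^p\big(|\nabla g(z)|+|\nabla^2g(z)|\big)\rmd z\le C,
\end{equation}
where $C=C(K,d,\alpha,p)$. For any smooth density, a bound of the form \eqref{eq:weighted}
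is preserved by adding an independent vector with bounded $p$th moment.
\end{lemma}

\begin{proof}
The last assertion follows from $1+|z+z'|\le(1+|z|)(1+|z'|)$. Split the L\'evy measure at
the unit sphere, and write $V=V'+V''$ with independent centered summands. The compensated
compound Poisson part $V''$ has $\E|V''|^p\le C$, and its characteristic function has
modulus at least $e^{-2K}$.

The characteristic function of $V'$ is therefore bounded by $e^{2K-|u|^\alpha/K}$. By
homogeneity, the L\'evy measure of $V'$ has a bounded second moment, and it is supported in
the unit ball. So each derivative of the exponent of $V'$ is bounded by $C(1+|u|)$. Hence
the characteristic function of $V'$, and with it the density, stays in a bounded subset of
the Schwartz space. Adding $V''$ gives the claims.
\end{proof}

Bounds of the next type for stable laws go back to \cite{BJP}. We include a short proof.

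\begin{lemma}\label{lem:shell}
Let $Z$ have a $C^1$ density $g$ with $\int|\nabla g|\le K$. For a convex set $E$ and
$r>0$, define the convex sets $E^r=\{x:\dist(x,E)\le r\}$ and
$E^{-r}=\{x:\dist(x,E^c)>r\}$. Then $E^r\setminus E^{-r}$ contains every point within
distance $r$ of $\partial E$, and $\pr(Z\in E^r\setminus E^{-r})\le8dKr$.
\end{lemma}

\begin{proof}
The first claim is immediate. Dilating $E$ successively by the segments $[-2r,2r]$ of the
$d$ coordinate axes gives a superset of $E^r$. Eroding $E$ by the same segments gives a
subset of $E^{-r}$. Each of these $2d$ operations preserves convexity, and it changes the
section by any line parallel to the $k$th axis in question by length at most $4r$. On
almost every such line, $\sup g\le\int|\partial_kg|\,\rmd z_k$. So each operation changes
the probability by at most $4Kr$.
\end{proof}

\begin{lemma}\label{lem:zol}
Let $\overline F(t)\sim t^{-\alpha}$. Condition \eqref{eq:zol} holds if
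$\int|z|^\beta\,|\pr_\zeta-\nu|(\rmd z)<\infty$, where $\pr_\zeta$ is the law of $\zeta$.
It also holds if $\zeta=\mathsf X\mathsf e$ with independent factors,
$\E|\mathsf X|^\beta<\infty$, and a centered scalar $\mathsf e$ such that
$\int|t|^\beta\,|\pr_{\mathsf e}-\nu_{\mathsf e}|(\rmd t)<\infty$ for an
$\alpha$-homogeneous measure $\nu_{\mathsf e}$.
\end{lemma}

\begin{proof}
By mollification we may take $f$ smooth. Let
$\mathcal Lf(x)=\int\{f(x+z)-f(x)-z^\top\nabla f(x)\}\nu(\rmd z)$. Then
\[
|\mathcal Lf(x)-\mathcal Lf(0)|
\le2[\nabla f]_{\beta-1}\int|z|\min(|z|,|x|)^{\beta-1}\nu(\rmd z)
=C[\nabla f]_{\beta-1}|x|^{\beta-\alpha}.
\]
Dynkin's formula $\E f(\Lambda)-f(0)=\int_0^1\E\mathcal Lf(\Lambda(t))\rmd t$ then gives
$|\E f(\Lambda)-f(0)-\mathcal Lf(0)|\le C[\nabla f]_{\beta-1}$. Since $\zeta$ is centered,
\[
\E f(\zeta)-f(0)-\mathcal Lf(0)
=\int\{f(z)-f(0)-z^\top\nabla f(0)\}(\pr_\zeta-\nu)(\rmd z).
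\]
The integrand is bounded by $[\nabla f]_{\beta-1}|z|^\beta$, which proves the first claim.

In the product case, $\pr_\zeta$ is the image of $\pr_{\mathsf X}\otimes\pr_{\mathsf e}$
under multiplication. Let $\nu'$ be the image of $\pr_{\mathsf X}\otimes\nu_{\mathsf e}$,
restricted to $\R^d\setminus\{0\}$. Then
$\int|z|^\beta|\pr_\zeta-\nu'|(\rmd z)<\infty$. Since $\nu'$ is $\alpha$-homogeneous and
$\beta>\alpha$, this forces $\nu'=\nu$, and the first claim applies.
\end{proof}

\end{document}
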